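# The Integrality Gap of Zoom-Consistent Thinning for Parallel Segments

Claude

*Autonomous unpublished manuscript*

A zoomable map must decide at which of its $Z$ zoom levels each record first appears, so that no cell ever shows more than $K$ records. Das Sarma et al. wrote this *thinning* problem as an integer program and proved that its linear relaxation is exact for points. This paper determines how much of that guarantee survives for horizontal segments, where each zoom level on its own still gives an integral program.

For every fixed $K$, we show that the worst integrality gap over horizontal segments and nonnegative linear objectives is $Z^{1/(K+1)}$, up to a factor polylogarithmic in $Z$. First, we round any fractional solution with a loss of $O(K^2Z^{1/(K+1)})$. Second, we show that for $K=1$ the gap is $\Theta(\sqrt Z)$. Third, we construct datasets that attain the exponent $1/(K+1)$ for every fixed $K$. Both lower bounds use objectives that treat zoom levels unequally. Finally, we show that the original maximality and importance objectives, which weight all levels equally, have gap at most 14 on horizontal segments.

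**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Spatial databases and GIS; G.1.6 [Optimization]: Integer programming

**General Terms:** Algorithms, Theory

**Additional Key Words and Phrases:** thinning, zoom consistency, integrality gap, randomized rounding

## 1. INTRODUCTION

Map services draw large datasets one cell at a time, and each cell can hold only a limited number of records. Users also expect *zoom consistency*: a record that has appeared stays on the map as they zoom in. Das Sarma et al. [2013] model the resulting selection problem as an integer program, and solve it by rounding a linear relaxation. Their Theorem 8.4 says that for points the relaxation is integral, so it is exact for every linear objective.

We ask how far this theorem extends. Horizontal segments are a natural test, because the constraints of one zoom level then form an interval matrix. Any gap must therefore come from zoom consistency. Two features make this gap hard to determine:

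- A record shown early can compete with different records at every later level, so conflicts accumulate with $Z$.
- For $K\ge2$, pairwise conflicts are harmless. A hard dataset must put $K+1$ members of every large subset into one cell, while keeping every cell lightly loaded.

Let $\Gamma(K,Z)$ be the worst ratio of the fractional optimum to the integral optimum, over horizontal segments and nonnegative linear objectives. Our contributions are as follows.

First, we prove that $\Gamma(K,Z)\le128K^2\lceil Z^{1/(K+1)}\rceil$. The rounding algorithm does not need to know the objective.

Second, we prove that $\Gamma(1,Z)\ge\sqrt Z/46$ for $Z\ge5$. The objective counts the records that are visible by a prescribed target level.

Third, and as our main result, we prove that for every fixed $K$ and all large $Z$,
$$\Gamma(K,Z)\ \ge\ c_K\,\frac{Z^{1/(K+1)}}{(\log Z)^{K+4}},\qquad c_K>0 .$$
This holds for target levels, and also for the importance objective of Das Sarma et al. once each zoom level is given a weight.

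Finally, we prove that with equal level weights the importance objective has gap at most 14 on horizontal segments.

The lower bounds are asymptotic in $Z$, and they use very large datasets of long segments. They limit what can be proved about the relaxation, but do not predict a loss at the values $K=500$ and $Z=20$ reported by Das Sarma et al.

Section 2 reviews related work and Section 3 gives definitions. Section 4 presents the rounding algorithm. Sections 5 and 6 prove the lower bounds, Section 7 treats equal level weights, and Section 8 concludes.

## 2. RELATED WORK

The closest work is [Das Sarma et al. 2013], from which we take the model and the relaxation. Besides proving integrality for points, that paper observes no gap on seven real datasets. Kefaloukos et al. [2014] select records by solving a covering problem at each zoom level, and Been et al. [2010] approximate the related problem of choosing zoom ranges for labels. We know of no earlier work showing that the gap of the thinning relaxation grows with $Z$ when each level is integral.

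For $K=1$, our problem resembles finding disjoint sets among products of an interval with a subtree. Felsner et al. [2018] used Burling graphs to show that such products can need arbitrarily many colors although no point is covered three times. Tomon [2026] recently constructed triangle-free intersection graphs of $n$ boxes in $\mathbb R^3$ with independence number $O(n\log\log n/\log n)$. His boxes are indexed by words, with a prefix read along one axis and a reversed suffix along another. Our segments use the same kind of coordinates, which go back at least to Pach and Tardos [2010]. The results of Felsner et al. and Tomon concern pairwise conflicts. We need bounds in terms of the depth $Z$, and for every capacity $K$.

For packing programs in which each variable occurs in at most $k$ constraints of capacity $K$, sampling followed by alteration loses $O(k^{1/K})$, and this is tight in general [Bansal et al. 2012]. Even a point can occur in $Z$ visibility constraints, so that bound gives at best the exponent $1/K$ here.

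Our algorithm borrows three standard devices. The first is alteration. The second is the separate treatment of corner intersections [Asplund and Grünbaum 1960]. The third is accepting an available item with a probability chosen to equalize selection rates [Alaei 2014]. The better exponent comes from random cuts in the tree of rows, together with a blocking rule at $K$ scales.

## 3. DEFINITIONS

We describe the data in Section 3.1 and the program in Section 3.2.

### 3.1. Geographical data

The map is the unit square. Level $z\in\{1,\dots,Z\}$ divides it into square *cells* of side $2^{1-z}$. A *row* is a full horizontal line of cells of one level. Under inclusion, the cells form a quadtree and the rows form a binary tree.

*Definition 3.1 (Segment).* A *segment* $R$ is a nonempty set of consecutive level-$Z$ cells in one row. Its projection on the horizontal axis is $X(R)$. The level-$z$ cells that contain a cell of $R$ form a consecutive run, denoted $\mathrm{span}_z(R)$. A *geoset* is a finite collection of segments, also called records.

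### 3.2. The thinning program

A *thinning* gives each record a min-level $M(R)\in\{1,\dots,Z+1\}$. The record is visible in the cells of $\mathrm{span}_z(R)$ for all $z\ge M(R)$, and no cell may have more than $K$ visible records. The relaxation is
$$0\le w_R^1\le\dots\le w_R^Z\le1\quad\text{for every record }R,\tag{1}$$
$$\sum_{R:\ c\in\mathrm{span}_z(R)}w_R^z\le K\quad\text{for every level $z$ and every cell $c$ of that level.}\tag{2}$$
Its integral solutions are the thinnings. This is the program of [Das Sarma et al. 2013, Section 8] with one record per partition. Grouping identical records changes neither optimum.

For a single level, the matrix of (2) has consecutive ones in each column and is therefore totally unimodular. Hence each vector $w^z$ is a convex combination of sets that can be shown at level $z$.

*Definition 3.2 (Gap).* $\Gamma(K,Z)$ is the supremum of the ratio of the fractional optimum to the integral optimum, over all geosets and all nonzero objectives $\sum c_{R,z}w_R^z$ with $c_{R,z}\ge0$.

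Our lower bounds use two objectives:
$$F_{\rm tgt}=\sum_R w_R^{z(R)},\qquad F_{\rm lev}=\sum_z\lambda_z\sum_R I(R)\,|\mathrm{span}_z(R)|\,w_R^z .$$
The first counts the records that are visible at their *target level* $z(R)$. In the second, $I(R)\ge0$ is an importance and $\lambda_z\ge0$ is a level weight. Setting all $\lambda_z=1$ gives the objective $F_{\rm imp}$ of Das Sarma et al. Setting all $I(R)=1$ as well gives their $F_{\max}$.

*Example 3.3.* Let $Z=3$ and $K=1$, so the finest grid is $4\times4$. In its bottom row, let $R_1,R_3,R_4,R_5$ cover columns $\{1\},\{4\},\{2,3,4\},\{1,2\}$, respectively. Let $R_2$ be the whole second row. Give $R_1,R_2,R_3$ target level 2, and give $R_4,R_5$ target level 3. The conflicts form the cycle $R_1R_2R_3R_4R_5$, so at most two targets can be met. Showing half of each record from its target level on satisfies (2) and has value $5/2$.

### 3.3. Outline of our solutions

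The exponent comes from one balance, which both bounds exploit. Informally, suppose that we keep a fraction $q$ of the records. A record can then travel about $q^{-k}$ levels before it shares a cell with $k$ later ones. It must be protected from later records within $q^{-K}$ levels, and this can be arranged with probability about $q^{-K}/Z$. Equating this probability with $q$ gives $q=Z^{-1/(K+1)}$.

## 4. ROUNDING THE RELAXED PROGRAM

Section 4.1 defines the conflicts that the algorithm avoids, and Section 4.2 gives the algorithm. Throughout, $w$ is a fixed solution of (1)–(2), and
$$T=\lceil Z^{1/(K+1)}\rceil,\qquad H=\lceil Z/T\rceil,\qquad\alpha=\frac1{16KT}.$$
Note that $H\le\min(Z,T^K)$. Put $T_0=0$, and $T_k=T^k$ for $k\ge1$.

### 4.1. Items and blockers

An *item* $u=(R_u,z_u)$ is the option of setting $M(R_u)=z_u$. Its *mass* is $x_u=w_{R_u}^{z_u}-w_{R_u}^{z_u-1}$, where $w^0=0$. It *occupies* the cells of $\mathrm{span}_z(R_u)$ for all $z\ge z_u$, and it *uses* the rows of those cells. By (2), the items occupying any cell have total mass at most $K$. The *end cells* of $u$ are the leftmost and rightmost cells of $\mathrm{span}_{z_u}(R_u)$.

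Below each level-$Z$ row we attach a path of $Z$ virtual rows, used by the same items as that row. Thus $u$ uses one row at each level from $z_u$ to $2Z$. The one at level $z_u$ is its *first row*.

Sort the items by increasing $z_u$, breaking ties arbitrarily. Write $u\prec v$ if $u$ comes before $v$ and $X(R_u)\subseteq X(R_v)$. This relation is transitive.

*Definition 4.1 (Blocker).* An item $v$ is a *blocker* of $u$ if $u\prec v$ and, for some $k\in\{1,\dots,K\}$, they use a common row at a level $t$ with
$$z_v+T_{k-1}\le t<z_u+T_k .$$

In that case they use the same rows at all levels from $z_v$ to $t$. In particular, $u$ uses the first row of $v$.

**LEMMA 4.2.** *For each row, the items $v\succ u$ that use it have total mass at most $K$. The blockers of $u$ have total mass at most $K^2T$.*

PROOF. The items in the first statement all occupy the cell of that row whose horizontal extent contains the leftmost cell of $R_u$. For a virtual row, apply this to the level-$Z$ row above it.

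A blocker with index $k$ uses at least $T^{k-1}$ of the first $T^k$ rows of $u$. By the first statement, such blockers have mass at most $KT^k/T^{k-1}=KT$. Now sum over $k$. □

### 4.2. The rounding algorithm

---
**Algorithm 1** Rounding a fractional thinning.

1. *Sample* each item $u$ independently with probability $x_u/(4K)$.
2. *Cut* each row independently with probability $1/(4Z)$. A row is *live* if neither it nor any of its ancestors is cut.
3. Process the items from last to first. Call $u$ *free* if its first row is live, its row at level $z_u+H$ is not live, and none of its blockers has been accepted. If $u$ is sampled and free, *accept* it with probability $\alpha/\Pr[u\text{ is free}]$, using a private coin.
4. *Keep* an accepted item unless some sampled item earlier in the order occupies one of its end cells.
5. Set $M(R_u)=z_u$ for each kept item $u$, and hide all other records.
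---

The probability in Step 3 is unconditional, so each coin has a fixed bias. The next lemma shows that these biases are at most 1.

**LEMMA 4.3.** *Every item $u$ is free with probability at least $\alpha$, and is accepted with probability $\alpha x_u/(4K)$.*

PROOF. We use induction from the last item to the first. Whether $u$ is free depends only on the cuts and on the random choices for later items. So the second claim follows from the first.

Let $\rho$ be one of the $H$ rows that $u$ uses at levels $z_u+1,\dots,z_u+H$. Let $E_\rho$ be the event that no proper ancestor of $\rho$ is cut and no item $v\succ u$ using $\rho$ is sampled. By Lemma 4.2, $\Pr[E_\rho]\ge\frac12\cdot\frac34$.

Call an item $v\succ u$ *outer* if its first row lies outside the subtree rooted at $\rho$. Let $B_\rho$ be the event that some outer blocker of $u$ is accepted. By induction and Lemma 4.2,
$$\Pr[B_\rho]\le K^2T\cdot\frac{\alpha}{4K}=\frac1{64}.$$

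We claim that on $E_\rho$, changing whether $\rho$ is cut does not change which outer items are accepted. An unsampled item is never accepted. A sampled outer item does not use $\rho$, so it uses no row in the subtree of $\rho$. Hence the liveness of its rows is unaffected. Its blockers are also outer, because it uses their first rows and $\prec$ is transitive. The claim follows by induction along the processing order.

Thus $E_\rho\setminus B_\rho$ has probability at least $1/4$ and is independent of whether $\rho$ is cut. Suppose that it occurs and $\rho$ is cut. Then the first row of $u$ is live and its row at level $z_u+H$ is not. No outer blocker is accepted, and the other blockers have first rows that are not live. So $u$ is free.

For different $\rho$ these events are disjoint, since $\rho$ is the first cut row on the path from the root. Therefore $\Pr[u\text{ is free}]\ge H/(16Z)\ge\alpha$. □

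**THEOREM 4.4 (ROUNDING).** *For any geoset of horizontal segments, Algorithm 1 returns a thinning such that, for all $R$ and $z$,*
$$\Pr[M(R)\le z]\ge\frac{w_R^z}{128K^2T}.$$
*Hence $\Gamma(K,Z)\le128K^2\lceil Z^{1/(K+1)}\rceil$.*

PROOF. *Probabilities.* The test in Step 4 fails with probability at most $2K/(4K)=1/2$. It depends only on the sampling of earlier items, so it is independent of acceptance. Thus $u$ is kept with probability at least $\alpha x_u/(8K)$. At most one item of a record is kept, because an earlier one occupies the end cells of a later one. Summing over the items of $R$ with $z_u\le z$ gives the bound.

*Visibility.* Suppose that two kept items occupy a common cell, with $u$ before $v$. Their runs at level $z_v$ intersect, and the run of $u$ contains neither end cell of $v$. So it lies strictly inside the run of $v$, which gives $u\prec v$.

Now suppose that kept items $u_0\prec\dots\prec u_K$ occupy one cell. They all occupy its ancestor at level $t=z_{u_K}$. The row of that cell is live, because it is the first row of $u_K$.

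Let $d_i=t-z_{u_i}$, so that $d_K=T_0$. If $d_i\ge T_{k-1}$ for some $k\le K$, then $d_{i-1}\ge T_k$, since otherwise $u_i$ would be a blocker of $u_{i-1}$. Applying this $K$ times gives $d_0\ge T_K\ge H$. But the row of $u_0$ at level $z_{u_0}+H$ is not live, so neither is its row at level $t$. This is a contradiction. □

The biases can be computed approximately in randomized polynomial time. Going from the last item to the first, simulate the part of the algorithm already fixed. Since $\Pr[u\text{ is free}]\ge\alpha$, polynomially many trials give, with high probability, an overestimate within a factor of 2. The bound on freeness uses only upper bounds on acceptance probabilities, so Theorem 4.4 loses only a further factor of 2.

## 5. ONE RECORD PER CELL

Section 5.1 describes the geosets used in both lower bounds, and Section 5.2 treats $K=1$.

### 5.1. Butterfly geosets

Let $b\ge2$ be a power of two, and let $L\ge1$ satisfy $Z\ge1+2L\log_2b$. A *node* $v$ consists of a *layer* $t(v)\in\{0,\dots,L\}$ and a word $v_1\dots v_L$ over $\{0,\dots,b-1\}$. *Step $t$* of a path goes from layer $t-1$ to layer $t$ and may rewrite coordinate $t$ only. A path is therefore determined by its endpoints. Put $N=b^L$ and $n=LN$.

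For a node $v$ in layer $t$, we define two intervals by base-$b$ expansions:

- $X(v)$ consists of the numbers beginning $0.v_Lv_{L-1}\dots v_{t+1}$.
- $Y(v)$ consists of the numbers beginning $0.0\dots0v_1\dots v_t$, with $L$ leading zeros.

Along a path, $X$ grows and $Y$ shrinks. The interval $Y(v)$ is the vertical extent of a row of level $z_t=1+(L+t)\log_2b$.

*Definition 5.1 (Butterfly Geoset).* For each of the $n$ nodes $v$ with $t(v)<L$, choose a path $P_v$ from $v$ to layer $L$, and write $P_v(t)$ for its node in layer $t$. The record $R_v$ has horizontal extent $X(v)$ and lies in the lowest level-$Z$ row inside $Y(P_v(L))$. Its target level is $z_{t(v)}$.

A set $S$ of nodes is *feasible* if showing each of its records from its target level on, and nothing else, is a thinning. Delaying or hiding a record never violates the visibility bound. So the integral optimum of $F_{\rm tgt}$ is the largest size of a feasible set.

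We say that $v$ *accompanies* $u$ at layer $t<L$ if $t(u)<t(v)\le t$, the node $v$ lies on $P_u$, and $P_v(t)=P_u(t)$.

**LEMMA 5.2 (LOAD).** *Show the records of a nonempty set $S$ from their target levels on. The largest number of visible records in a cell is one more than the largest number of nodes of $S$ that accompany one node of $S$ at one layer.*

PROOF. Records appear only at levels $z_0,\dots,z_{L-1}$, so the maximum is attained at some level $z_t$. Among the records visible in a cell of that level, let $R_u$ have the smallest layer, and let $R_v$ be another.

They share a row, so $P_u(t)$ and $P_v(t)$ agree in coordinates $1,\dots,t$. Both $X(u)$ and $X(v)$ contain the horizontal extent of the cell, so $u$ and $v$ agree in the coordinates after $t(v)$. Hence $v=P_u(t(v))$ and $P_v(t)=P_u(t)$, so $v$ accompanies $u$ at $t$.

Conversely, $u$ and all nodes of $S$ accompanying it at $t$ are visible in the level-$z_t$ cells of $X(u)\times Y(P_u(t))$. □

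### 5.2. A tight bound

**THEOREM 5.3.** *For $K=1$ and every $Z\ge5$, some geoset of horizontal segments has gap at least $\sqrt Z/46$ under $F_{\rm tgt}$. Hence $\Gamma(1,Z)=\Theta(\sqrt Z)$.*

PROOF. Take $b=4$ and $L=\lfloor(Z-1)/4\rfloor\ge Z/8$. Call a step *straight* if it leaves the word unchanged. Choose the paths independently: the first step of $P_u$ is straight, and each later step is uniform among the three steps that are not straight.

*Fractional value.* If $v\ne u$ lies on $P_u$, then $P_v$ leaves $v$ by the straight step and $P_u$ does not. So only $P_u(t)$ can accompany $u$ at layer $t$. By Lemma 5.2, showing half of every record from its target level on satisfies (2). Its value is $LN/2$.

*Integral value.* For a set $S$, let $h_S(v)$ be the probability that a path of uniform non-straight steps from $v$ avoids $S$, counting $v$ itself. Let $u^+$ be the straight successor of $u$. The set $S$ is feasible exactly when no path $P_u$ with $u\in S$ meets $S$ again. Hence
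$$\Pr[S\text{ is feasible}]=\prod_{u\in S}h_S(u^+).$$
Put $\theta=\sqrt L$ and $\psi(h)=\theta(h+h^2)$. Summing over sets $S$ contained in layers $t,\dots,L-1$, define
$$\Phi_t=\sum_S2^{|S|}\Pr[S\text{ is feasible}]\,\exp\Big(\sum_{t(v)=t}\psi(h_S(v))\Big).$$
Then $\Phi_L=e^{2\theta N}$. We claim that $\Phi_{t-1}\le e^{3N/\theta}\Phi_t$.

Fix $S$ in layers $t,\dots,L-1$. Consider four nodes of layer $t-1$ that differ only in coordinate $t$. Let $h_1,\dots,h_4$ be the values of $h_S$ at their straight successors, and let $g_i$ be the mean of the three values other than $h_i$.

If the $i$th node is left out of $S$, its value is $g_i$. If it is added, its value is 0, and $2^{|S|}\Pr[S\text{ is feasible}]$ is multiplied by $2h_i$. So the sum over all extensions of $S$ to layer $t-1$ factors, and these four nodes contribute $\prod_i(e^{\psi(g_i)}+2h_i)$. Now
$$\begin{aligned}\ln\big(e^{\psi(g_i)}+2h_i\big)&\le\psi(g_i)+2g_ie^{-\theta g_i}+2|h_i-g_i|\\&\le\psi(g_i)+\frac1\theta+\frac\theta2(h_i-g_i)^2+\frac2\theta .\end{aligned}$$
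If $\bar h$ is the mean of all four values, then $g_i-\bar h=-(h_i-\bar h)/3$. This gives
$$\sum g_i=\sum h_i,\qquad\sum g_i^2+\tfrac12\sum(h_i-g_i)^2=\sum h_i^2 .$$
The logarithm of the contribution is therefore at most $\sum_i\psi(h_i)+12/\theta$. There are $N/4$ such groups, which proves the claim.

It follows that the expected sum of $2^{|S|}$ over feasible sets is at most $\Phi_0\le e^{5N\sqrt L}$. For some choice of paths, every feasible set thus has size at most $5N\sqrt L/\ln2<8N\sqrt L$. The gap is at least $\sqrt L/16\ge\sqrt Z/46$. □

## 6. ARBITRARY VISIBILITY BOUNDS

The geoset of Theorem 5.3 is entirely feasible once $K=2$. To overload larger cells, we let paths follow one another for random stretches of every length.

**THEOREM 6.1 (MAIN LOWER BOUND).** *For every $K\ge1$ there is $c_K>0$ such that, for all sufficiently large $Z$, some geoset of horizontal segments has gap at least $c_KZ^{1/(K+1)}/(\log Z)^{K+4}$ under $F_{\rm tgt}$. The same holds under $F_{\rm lev}$, for suitable importances and level weights.*

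We use a butterfly geoset with $L=2^m$ and $b=L^4$, where $m$ is the largest integer with $1+8m2^m\le Z$. Thus $L=\Theta(Z/\log Z)$. We assume that $L\ge\max(K,16)$.

Section 6.1 constructs the paths, Section 6.2 gives the fractional solution, and Section 6.3 bounds the feasible sets.

### 6.1. Constructing the paths

For $0\le s\le m$, an *$s$-block* is a set of layers $\{j2^s,\dots,(j+1)2^s-1\}\subseteq\{0,\dots,L-1\}$.

A *walker* has two private variables for each index $t$: a uniform digit $y_t$, and a *scale* $\sigma_t\in\{0,\dots,m\}$ with
$$\Pr[\sigma_t=s]=\frac{2^{-s}}{2m}\qquad(1\le s\le m).$$
In particular, $\Pr[\sigma_t=0]\ge1/2$. All variables of all walkers are independent. A walker alternates between two actions until it reaches layer $L$:

- **Free step.** It moves from layer $t-1$ to layer $t$, writing $y_t$ in coordinate $t$.
- **Stop.** At the node $v$ just reached, in layer $t<L$, it *rides* $v$: it follows $P_v$ to the last layer of the $\sigma_t$-block containing $t$. If $\sigma_t=0$, it does not move.

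A *walk from $u$* starts at $u$ with a free step. Each node $u$ with $t(u)<L$ is itself a walker, and $P_u$ is its walk from $u$. This defines the paths in order of decreasing layer.

For the analysis we add a *reference walk* $W$. It has its own variables, and begins with a stop at a uniformly random node of layer 0. Let $\pi(v)$ be the probability, given all the paths, that $W$ stops at $v$.

Whether step $t$ of a walker is free depends only on its own scales. It fails to be free with probability at most
$$\sum_{s=1}^m2^s\cdot\frac{2^{-s}}{2m}=\frac12.\tag{3}$$

The *chain* of a walker at step $t$ lists the walker, the node it is riding, the node that this node is riding, and so on. The last member takes a free step, and we call it the *author*. The digit written at step $t$ is the author's $y_t$. Every member after the first is a node on the walk, in a layer below $t$. The chain is determined by the starting node and the variables of index less than $t$. Consequently:

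(∗) Given the starting nodes and all variables of index less than $t$, two walks with different authors at step $t$ write the same digit with probability $1/b$.

### 6.2. The fractional solution

*Definition 6.2 (Regular Node).* A node $u$ with $t(u)<L$ is *regular* if at most $2m$ nodes accompany it at each layer and $\pi(u)\ge1/(4N)$.

**LEMMA 6.3.** *With probability at least $3/4$, at least $n/2$ nodes are regular.*

PROOF. We treat the two conditions in turn.

*Accompanying nodes.* The event that a node $v$ is the $i$th member of the chain of $u$ at step $t$ depends only on variables of index at most $t(v)$. Whether $v$ is riding at that step depends only on its own scales of larger index. By (3), the chain has more than $2m$ members with probability at most $2^{-2m}$. So, except with probability $1/L$, all chains of $u$ have at most $2m$ members.

Next apply (∗) to the at most $L^2$ pairs consisting of a layer and a later step. Except with probability $L^2/b$, the following holds for every $v\ne u$ on $P_u$: whenever $P_u$ and $P_v$ write the same digit at a step, they have the same author.

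Assume both properties, and let $v$ accompany $u$ at a layer $t>t(v)$. Then $P_u$ and $P_v$ have the same authors at steps $t(v)+1,\dots,t$. The first of these authors is $v$, so $v$ is in the chain of $u$ at that step.

Suppose that $v$ leaves the chain at one of the later steps. Then some member preceding $v$ has just ended a ride, and the first such member is the author for $P_u$. Its layer is below $t(v)$, whereas every author for $P_v$ has layer at least $t(v)$. This is a contradiction. So every node accompanying $u$ at $t$ is either $P_u(t)$ or one of the at most $2m-1$ other members of the chain.

*Stopping probability.* In layer 0 we have $\pi=1/N$. Fix $1\le t<L$, and let $f\ge1/2$ be the probability that step $t$ of $W$ is free. The values of $\pi$ in layer $t$ sum to $f$. The expected sum of their squares is the probability that two reference walks, independent given the paths, stop at the same node of layer $t$.

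Condition on the scales and starting words of the two walks. Step $t$ must be free for both, which has probability $f^2$. Let $j$ be the last coordinate in which the starting words differ, with $j=0$ if they are equal. Each value of $j$ has probability at most $b^{j-L}$, and a meeting requires $j\le t$.

Before layer $j$, the two walks differ in coordinate $j$. Hence their authors differ at steps $1,\dots,j$. They also differ at the free step $t$. By (∗), the walks meet with probability at most $b^{-j-1}$ if $j<t$, and at most $b^{-j}$ if $j=t$. Therefore
$$\mathbb E\sum_{t(v)=t}\pi(v)^2\le\frac{f^2}N\Big(1+\frac tb\Big),\qquad\text{so}\qquad\mathbb E\sum_{t(v)=t}\Big(\pi(v)-\frac fN\Big)^2\le\frac{f^2t}{bN}.$$
A node with $\pi(v)<1/(4N)$ contributes at least $f^2/(4N^2)$ to the last sum. The expected fraction of such nodes is thus at most $4L/b$.

Altogether, the expected fraction of irregular nodes is at most $1/L+1/L^2+4/L^3\le2/L$. Markov's inequality completes the proof. □

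Our geoset consists of the records of the regular nodes. By Lemma 5.2, showing a fraction $1/(2m+1)$ of each from its target level on satisfies (2). When the conclusion of Lemma 6.3 holds, this solution has
$$F_{\rm tgt}\ge\frac n{2(2m+1)}.\tag{4}$$

### 6.3. Bounding feasible sets

We first show that a feasible set contains a large subset whose walks avoid certain rides. We then show that this is very unlikely for any large set.

*Definition 6.4 (Profile).* A *profile* is a sequence of integers $0=a_0<a_1<\dots<a_r=m+1$ with $r\le K$. Given a profile and a set $S$, we use the following terms for $1\le k\le r$:

- A *$k$-window* is an $(a_k-1)$-block. Its length is $\ell_k=2^{a_k-1}$, so $\ell_r=L$.
- A *$k$-hit* is a stop at a node of $S$ with scale at least $a_{k-1}$.
- A walk from $u$ is *$k$-safe* if, for each $j\le k$, it makes no $j$-hit in the $j$-window containing $t(u)$.
- $p_k(u)$ is the probability, given all the paths, that a walk from $u$ with fresh variables is $k$-safe.

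Note that $p_k(u)$ depends only on the paths of nodes in layers after $t(u)$.

**LEMMA 6.5.** *Every nonempty feasible set $S^*$ has a subset $S$ with $|S|\ge|S^*|/(m+1)^{K-1}$, and a profile, for which the walk of every $u\in S$ is $r$-safe.*

PROOF. For $u\in S^*$ and $1\le i\le K$, let $s_i(u)$ be the least $s$ such that at least $i$ nodes of $S^*$ accompany $u$ at some layer in the $s$-block containing $t(u)$. Set $s_i(u)=m+1$ if there is no such $s$, and set $s_0(u)=0$. This sequence is nondecreasing, with $s_1(u)\ge1$. By Lemma 5.2, $s_K(u)=m+1$.

Let $S$ be a largest class of nodes with the same sequence, and let the profile list the distinct values of that sequence.

Suppose that the walk of $u\in S$ makes a $k$-hit at $v$, inside the $k$-window of $u$. Choose $i$ with $s_{i-1}=a_{k-1}$ and $s_i=a_k$. There is a layer $t\ge t(v)$ in the $a_{k-1}$-block of $v$ at which $i-1$ nodes of $S^*$ accompany $v$. (For $i=1$, take $t=t(v)$.) The ride lasts at least until $t$, so these nodes and $v$ all accompany $u$ at $t$. The block lies inside the $k$-window of $u$. Hence $s_i(u)\le a_k-1$, a contradiction. □

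The next lemma is the central estimate. Intuitively, the $k$th restriction costs a factor of about $\ell_{k-1}/(q\ell_k)$, where $q$ is the density of $S$ and $\ell_0=1$. The lemma shows that these factors multiply, although the restrictions are not independent. Put $C=400Km^3$.

**LEMMA 6.6 (SAFE WALKS ARE RARE).** *Fix any outcome of the paths, a profile, and a nonempty set $S$ of $qn$ regular nodes. Then $p_r(u)\le(C/q)^K/L$ for all but at most $|S|/m$ nodes $u\in S$.*

PROOF. Only the reference walk $W$ is random in this proof. Call a stop of $W$ at $u$ *$k$-safe* if it has scale 0 and the rest of $W$ is a $k$-safe walk from $u$. Given the history up to the arrival at this stop, it is $k$-safe with probability between $p_k(u)/2$ and $p_k(u)$.

Let $D_k=(C/q)^{k-1}$. We construct sets $S=S_0\supseteq S_1\supseteq\dots\supseteq S_r$ with two properties:

- **(A$_k$)** With probability at least $1-k/L^2$, every $k$-window contains at most $D_k$ stops at nodes of $S_{k-1}$ that are $k$-safe.
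- **(B$_k$)** We have $|S_{k-1}\setminus S_k|\le|S|/(Km)$, and $p_k(u)\le16KmD_k/(q\ell_k)$ for all $u\in S_k$.

*Property (A$_1$).* Every stop in $S$ is a 1-hit. So only the last such stop in a 1-window can be 1-safe.

*From (A$_k$) to (B$_k$).* The walk $W$ makes at most $L$ stops. Counting its $k$-safe stops in $S_{k-1}$ in two ways, and using regularity, we get
$$\frac1{8N}\sum_{u\in S_{k-1}}p_k(u)\le\frac L{\ell_k}D_k+L\cdot\frac k{L^2}\le\frac{2LD_k}{\ell_k}.$$
The sum is therefore at most $16nD_k/\ell_k$. So at most $qn/(Km)$ nodes violate the bound in (B$_k$). We remove them to obtain $S_k$.

*From (A$_k$) and (B$_k$) to (A$_{k+1}$), for $k<r$.* Call a $k$-safe stop in $S_k$ a *mark*. Whether a stop is a mark is known by the end of its $k$-window.

Condition on the history before the start of some $k$-window. Each later stop in $S$ is a $(k+1)$-hit with probability at least $2^{-a_k}/(2m)=1/(4m\ell_k)$. So the expected number of stops in $S$, up to and including the next such hit or the end of the walk, is at most $4m\ell_k$. By (B$_k$), the expected number of marks among them is at most
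$$A=64Km^2D_k/q .$$

From this starting point, divide the walk into *rounds*. Each round is a shortest run of whole $k$-windows that contains at least $2A$ marks. By Markov's inequality, given all previous rounds, a round is completed without a $(k+1)$-hit with probability at most $1/2$. So $3m$ consecutive such rounds occur with probability at most $L^{-3}$. There are at most $L$ starting points. Except with probability $L^{-2}$, none of them is followed by $3m$ such rounds.

Assume this, together with the event in (A$_k$). Then every round, complete or not, contains at most $2A+D_k$ marks.

Consider the $(k+1)$-safe stops in $S_k$ within one $(k+1)$-window. All of them are marks, and no $(k+1)$-hit follows the first of them in that window. The $k$-window of the first contains at most $D_k$ of them. The rest of the $(k+1)$-window is covered by at most $3m$ rounds. Their number is therefore at most
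$$D_k+3m(2A+D_k)\le CD_k/q=D_{k+1}.$$
This proves (A$_{k+1}$).

Finally, $|S\setminus S_r|\le|S|/m$. Since $\ell_r=L$, property (B$_r$) gives $p_r(u)\le(C/q)^r/L\le(C/q)^K/L$ on $S_r$. □

**LEMMA 6.7.** *With probability at least $3/4$, every feasible set of regular nodes has size at most $\varepsilon n$, where $\varepsilon=(m+1)^{K-1}CL^{-1/(K+1)}$.*

PROOF. For a fixed profile and a fixed nonempty set $S$ of nodes, regular or not, define
$$\Lambda=\prod_{u\in S}\frac{\mathbf 1[\text{the walk of $u$ is $r$-safe}]}{p_r(u)},$$
with $0/0=0$. Expose the walkers in order of decreasing layer. Given the later layers, the factors from one layer are independent and have mean at most 1. Hence $\mathbb E\Lambda\le1$.

There are at most $2^m=L$ profiles. By Markov's inequality and a union bound, with probability at least $3/4$ we have
$$\Lambda\le4L\cdot2^{|S|}\binom n{|S|}\tag{5}$$
for all profiles and all nonempty sets. Fix such an outcome.

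Given a nonempty feasible set of regular nodes, take $S$ and the profile from Lemma 6.5, and write $|S|=s=qn$. It suffices to prove that $q\le CL^{-1/(K+1)}$. This is clear if $s<m+2$. Otherwise $4L\le2^s$, and (5) gives
$$\prod_{u\in S}p_r(u)\ge\Big(\frac q{4e}\Big)^s .$$

Let $\eta=(C/q)^K/L$, so that $\eta\ge2^{-m}$. If $\eta\le1$, then Lemma 6.6 bounds the same product above by $\eta^{s-s/m}\le(2\eta)^s$. If $\eta>1$, the bound $(2\eta)^s$ is trivial. Thus $q\le8e\eta$, which gives
$$q^{K+1}\le8eC^K/L\le C^{K+1}/L.\qquad□$$

PROOF OF THEOREM 6.1. Choose paths for which the conclusions of Lemmas 6.3 and 6.7 both hold.

*Target levels.* By (4), the gap under $F_{\rm tgt}$ is at least
$$\frac1{2(2m+1)\varepsilon}=\Omega_K\Big(\frac{L^{1/(K+1)}}{m^{K+3}}\Big)=\Omega_K\Big(\frac{Z^{1/(K+1)}}{(\log Z)^{K+4}}\Big).$$

*Level weights.* Set $\lambda_{z_t}=L^{-6t}$ for $0\le t<L$, and give all other levels weight 0. Give each record of layer $j$ importance $L^{-2j}$. Such a record spans $b^{j+t}$ cells at level $z_t$, so its coefficient at that level is $L^{2(j-t)}$. The coefficient is 1 at its target level, so (4) also holds for $F_{\rm lev}$.

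Now take any thinning, and split its value into three parts:

- The terms with $t=j$ contribute at most $\varepsilon n$.
- The terms with $t>j$ contribute at most $n\sum_{d\ge1}L^{-2d}\le2n/L^2$.
- For $t<j$, note that all records lie in a band of height $b^{-L}$, which has $Nb^{2t}$ cells at level $z_t$. So at most $KNb^{t-j}$ records of layer $j$ are visible there, and they contribute at most $KNL^{-2(j-t)}$. The sum over all $t<j$ is at most $2Kn/L^2$.

The total is at most $2\varepsilon n$, so the gap is at least half of the bound above. □

## 7. EQUAL LEVEL WEIGHTS

Our lower bounds treat zoom levels unequally. We now show that they cannot hold for the original maximality and importance objectives. The reason is that a long segment earns most of its value at the finest levels.

**THEOREM 7.1.** *For horizontal segments and all $K$ and $Z$, the gap under $F_{\rm imp}$, and hence under $F_{\max}$, is at most 14.*

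PROOF. In the notation of Section 4.1, the fractional value is $\sum_ux_u\gamma_u$, where
$$\gamma_u=I(R_u)\sum_{z\ge z_u}|\mathrm{span}_z(R_u)|.$$
Call $u$ *short* if it occupies at most two cells at level $z_u$, and *long* otherwise. Let OPT be the integral optimum.

*Short items.* Let each record independently propose at most one of its short items, choosing $u$ with probability $x_u/4$. Discard a proposal $u$ if one of its cells at level $z_u$ is occupied by at least $K$ other proposals. By Markov's inequality, this has conditional probability at most $1/2$. The survivors form a thinning, since among $K+1$ proposals occupying a cell, one with the latest start is discarded. So short items contribute at most $8\,\mathrm{OPT}$.

*Long items.* Let $u$ be long, and suppose that $R_u$ spans $c\ge3$ cells at a level $z\ge z_u$. Then
$$|R_u|\ge(c-2)2^{Z-z}\ge c\,2^{Z-z}/3 .$$
Summing over $z$ gives $\gamma_u\le6I(R_u)|R_u|$. So long items contribute at most $6\sum_RI(R)|R|\,w_R^Z$. Since level $Z$ on its own is integral, this is at most $6\,\mathrm{OPT}$. □

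## 8. CONCLUSIONS

The exactness of the thinning relaxation for points does not extend to horizontal segments, even up to a constant factor, although each zoom level remains integral. For every fixed $K$, the worst gap over nonnegative linear objectives is $Z^{1/(K+1)}$ up to polylogarithmic factors, and for $K=1$ it is $\Theta(\sqrt Z)$. The gap is constant for the maximality and importance objectives with equal level weights.

Several questions remain. For $K\ge2$ we have not determined the logarithmic factors or the dependence on $K$. Our lower bounds concern the relaxation, and leave open whether another efficient algorithm does better. It would also be interesting to find the exponent for general axis-parallel rectangles.
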